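\documentclass[letterpaper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mlo}{\underline{m}}
\newcommand{\mhi}{\overline{m}}

\title{\LARGE\bf On the Optimal Burn-in Time of the Natural Policy Gradient Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Natural Policy Gradient (NPG) with constant step size $\eta$ is known to converge at the asymptotic rate $e^{-\eta\Delta K}$, where $\Delta$ is the optimal advantage gap. We determine how long it takes for this rate to set in. With $N$ actions and effective horizon $H=1/(1-\gamma)$, the error after $K\ge\kappa$ iterations is at most $\Delta e^{-\eta\Delta(K-\kappa)}$, where
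\[
\kappa=\frac1\Delta\Big[\gamma H^2+\frac{\gamma H\log\mu+\log(2NH)}{\eta}\Big]
\]
and $\mu$ is the ratio of the largest to the smallest number of optimal actions at a state. When the optimal policy is unique, this lowers the coefficient of $1/(\eta\Delta)$ from $H\log N$ to $\log(2NH)$. A three-state MDP shows that all three terms are necessary, for every step size and discount factor. It also shows that the classical $\mathcal O(1/K)$ bound for NPG is tight, including its quadratic dependence on $H$. Finally, we bound the error for every log-concave step size schedule, and show that the bound is exact in the limit of large steps.
\end{abstract}

\section{Introduction}
A discounted Markov Decision Process (MDP) is the basic model of Reinforcement Learning. Its classical solvers, Value Iteration and Policy Iteration (PI), shrink the error by the discount factor $\gamma$ at every step. Natural Policy Gradient (NPG) \cite{kakade} replaces the greedy step of PI by a multiplicative update of a randomized policy.

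With a constant step size $\eta$, the analysis of NPG has two phases. The error after $K$ iterations is always $\mathcal O(1/K)$ \cite{agarwal}. Khodadadian, Jhunjhunwala, Varma and Maguluri \cite{source} proved that after a threshold, which we call the \emph{burn-in time}, it decays geometrically with any exponent below $\eta\Delta$. Here $\Delta$ is the optimal advantage gap. Later work established that $\eta\Delta$ is the exact exponent \cite{liu,muller,phi}. The exponent does not determine the running time, however. The accuracy $\epsilon$ contributes only about $\log(1/\epsilon)/(\eta\Delta)$ iterations, while the known thresholds grow polynomially in $H=1/(1-\gamma)$. This leads to our question: \textit{how many iterations does NPG need before its geometric rate takes effect?}

\medskip\noindent\textbf{Main Contributions:}
\begin{itemize}
\item We prove a two-sided finite-time bound with exponent exactly $\eta\Delta$, no polynomial factor in $K$, and an explicit burn-in time (Theorem \ref{thm:upper}). With $N$ actions, thresholds derived from the $\mathcal O(1/K)$ bound contain the term $H\log N/(\eta\Delta)$. We show that this term is caused by ties between optimal actions. Without ties it drops to $\log(2NH)/(\eta\Delta)$.
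\item We prove that our burn-in time is optimal (Theorem \ref{thm:lower}). For $N\ge3$ and $\Delta\le1/100$, the upper and lower bounds differ only in two universal constants. The constant of the leading term is also sharp as $\gamma\to1$ and then $\Delta\to0$. In particular, no constant step size avoids order $\gamma H^2/\epsilon$ iterations in the worst case.
\item For every log-concave schedule $(\eta_k)$, we bound the error by a multiple of the $\eta_k$-weighted average of $\gamma^k$, and show that this bound is exact for large steps (Theorem \ref{thm:schedule}, Proposition \ref{prop:exact}). It gives the rate $\gamma^K$ in the sup norm with step sizes fixed in advance.
\end{itemize}

\subsection{Related Work}
In the normalization of this paper, Agarwal et al.\ \cite[Theorem 5.3]{agarwal} bound the error of constant step size NPG by $(H^2+H\log N/\eta)/K$. Xiao \cite{xiao} extends this to policy mirror descent. Starting from this estimate, the argument of \cite[Theorem 3.1]{source} gives, for every $\lambda>1$,
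\begin{equation}\label{eq:old}
\|V^\star-V^{\pi_K}\|_\infty\le H^2e^{-(1-1/\lambda)\eta\Delta(K-\kappa_\lambda)},\qquad
\kappa_\lambda=\frac\lambda\Delta\Big[H^2+\frac{H\log N}{\eta}\Big].
\end{equation}
The statement in \cite{source} has $\log N$ in place of $H\log N$. Section \ref{sec:consequences} shows that the factor $H$ cannot be omitted there.

Liu, Li and Wei \cite{liu} prove a matching local lower bound, and global linear convergence at an implicit rate. Li, Liu and Wei \cite{phi} obtain the exact asymptotic rate and the convergence of the policies; see \cite{liwei} for other mirror maps. The closest finite-time result is that of M\"uller and Cayci \cite[Theorem 4.9]{muller}, whose upper and lower bounds have exponent $\eta\Delta$ and match up to polynomial factors in $K$. Thus the exponent in our results is known. Our contribution concerns the burn-in time.

Johnson, Pike-Burke and Rebeschini \cite{johnson} prove a lower bound of order $\gamma^K$ for arbitrary step sizes. Since it decays geometrically, it does not decide whether the $H^2/K$ bound is tight. Barua and Khodadadian \cite{barua} recently asked, for finite-horizon MDPs, whether the quadratic dependence on the horizon is unavoidable with a constant step size. We answer the discounted version of that question.

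Growing step sizes give linear convergence from the first iteration. The guarantee of \cite{xiao} involves a distribution mismatch coefficient, and the $\gamma^K$ rates of \cite{source,johnson} use steps that depend on the iterates. Distribution-free rates with scheduled steps are due to Ju and Lan \cite{ju} and to Nanda and Chen \cite{nanda}. For steps growing by a factor $q$, the latter obtain the contraction factor $1-(1-\gamma)(1-1/q)$, which exceeds $\gamma$. Super-linear rates appear in \cite{source,xiao,hpmd}.

Section \ref{sec:setting} fixes the model. Section \ref{sec:results} states the results and proves the upper bounds, and Section \ref{sec:conclusion} lists what remains open. The lower bounds are proved in the appendices.

\section{Natural Policy Gradient for MDPs}\label{sec:setting}
An MDP consists of a finite state set $\mathcal S$, an action set $\mathcal A$ of size $N\ge2$, mean rewards $r(s,a)\in[0,1]$, transition probabilities $\mathcal P(s'|s,a)$, and a discount factor $\gamma\in(0,1)$. We write $(\mathcal Pv)(s,a)=\sum_{s'}\mathcal P(s'|s,a)v(s')$ and $H=1/(1-\gamma)$. Note that $H=1+\gamma H$. For a policy $\pi$, let
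\[
V^\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tr(S_t,A_t)\,\Big|\,S_0=s\Big],\qquad Q^\pi=r+\gamma\mathcal PV^\pi .
\]
These functions take values in $[0,H]$. Their optimal versions are $V^\star$ and $Q^\star$. NPG with step sizes $\eta_k>0$ is the iteration
\begin{equation}\label{eq:npg}
\pi_0(a|s)=\frac1N,\qquad
\pi_{k+1}(a|s)=\frac{\pi_k(a|s)\exp(\eta_kQ^{\pi_k}(s,a))}{\sum_{a'}\pi_k(a'|s)\exp(\eta_kQ^{\pi_k}(s,a'))}.
\end{equation}
We study the error $\delta_k=V^\star-V^{\pi_k}$. An upper bound on $\|\delta_k\|_\infty$ applies to every initial state distribution.

\subsection{Natural Policy Gradient as Exponential Weights}
Let $g(s,a)=V^\star(s)-Q^\star(s,a)\ge0$. The \emph{loss} of an action at iteration $k$ is $\ell_k(s,a)=V^\star(s)-Q^{\pi_k}(s,a)$. It satisfies
\begin{equation}\label{eq:loss}
\ell_k=g+\gamma\mathcal P\delta_k,\qquad \delta_k(s)=\sum_a\pi_k(a|s)\ell_k(s,a).
\end{equation}
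Since $0\le\mathcal P\delta_k\le\|\delta_k\|_\infty$, it follows that
\begin{equation}\label{eq:pdl}
\max_s\sum_a\pi_k(a|s)g(s,a)\le\|\delta_k\|_\infty\le H\max_s\sum_a\pi_k(a|s)g(s,a).
\end{equation}
Define the cumulative step size, error and loss, and the potential, by
\[
T_K=\sum_{k<K}\eta_k,\quad R_K=\sum_{k<K}\eta_k\delta_k,\quad L_K=\sum_{k<K}\eta_k\ell_k,\quad
F_K(s)=-\log\Big(\frac1N\sum_ae^{-L_K(s,a)}\Big).
\]
Then $F_0=0$ and $F_K\ge0$, and unrolling \eqref{eq:npg} gives
\begin{equation}\label{eq:closed}
\pi_K(a|s)=\frac1N e^{F_K(s)-L_K(s,a)},\qquad L_K=T_K\,g+\gamma\mathcal PR_K .
\end{equation}
Here $F_K$ is the usual potential of exponential weights \cite{cbl}. Up to scaling, $R_K-F_K$ is the cumulative mixability gap of online learning \cite{derooij}.

\subsection{Relation to Policy Iteration}
A single very large step of \eqref{eq:npg} approximates a step of PI. If all the steps are scaled up together, however, $\pi_K$ becomes greedy for a weighted average of \emph{all} earlier $Q$-functions. This view is developed in \cite{nanda}. With a constant step size, an optimal action that looks poor in the first iterations is therefore penalized long afterwards. Our lower bounds exploit this.

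\section{Theoretical Results}\label{sec:results}
Let $\mathcal A_s^\star=\{a:g(s,a)=0\}$ be the set of optimal actions at $s$. We assume $g\not\equiv0$, since otherwise every policy is optimal.

\begin{definition}
The \emph{optimal advantage gap} is $\Delta=\min\{g(s,a):g(s,a)>0\}$. The \emph{multiplicity ratio} is $\mu=\mhi/\mlo\in[1,N]$, where $\mhi=\max_s|\mathcal A_s^\star|$ and $\mlo=\min_s|\mathcal A_s^\star|$.
\end{definition}
The gap is the same as in \cite{source}. If the optimal policy is unique, then $\mu=1$.

The following lemma is essentially the improvement lemma of \cite[Lemma 5.2]{agarwal}. We include its short proof.

\begin{lemma}\label{lem:step}
For any positive step sizes and all $k$ and $s$, we have $\delta_{k+1}(s)\le\delta_k(s)$ and
\[
\eta_k\delta_{k+1}(s)\le F_{k+1}(s)-F_k(s)=\eta_k\delta_k(s)-\KL\big(\pi_k(\cdot|s)\,\|\,\pi_{k+1}(\cdot|s)\big).
\]
In particular, $T_K\delta_K\le F_K\le R_K$.
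\end{lemma}
\begin{proof}
By \eqref{eq:closed}, $\log(\pi_{k+1}(a|s)/\pi_k(a|s))=F_{k+1}(s)-F_k(s)-\eta_k\ell_k(s,a)$. Averaging under $\pi_k(\cdot|s)$ gives the equality. Let $u(s)=\sum_a\pi_{k+1}(a|s)\ell_k(s,a)$. Averaging under $\pi_{k+1}(\cdot|s)$ gives $\eta_ku\le F_{k+1}-F_k$, and hence $u\le\delta_k$. By \eqref{eq:loss},
\[
\delta_{k+1}(s)=u(s)+\gamma\sum_a\pi_{k+1}(a|s)\,\big(\mathcal P(\delta_{k+1}-\delta_k)\big)(s,a).
\]
Thus $\max_s(\delta_{k+1}-\delta_k)\le\gamma\max_s(\delta_{k+1}-\delta_k)$, which forces $\delta_{k+1}\le\delta_k$. The display then gives $\delta_{k+1}\le u$, which proves the inequality. The last claim follows by summing over $k<K$.
\end{proof}

\subsection{Constant step size Natural Policy Gradient}
In this subsection $\eta_k=\eta$. The upper and lower bounds are both expressed through
\begin{equation}\label{eq:kappa}
\kappa(\theta)=\frac1\Delta\left[\theta\,\gamma H^2+\frac{\gamma H\log\mu+\log(2NH)}{\eta}\right],
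\qquad\text{so that}\quad e^{\eta\Delta\kappa(\theta)}=2NH\mu^{\gamma H}e^{\theta\eta\gamma H^2}.
\end{equation}

\begin{theorem}\label{thm:upper}
Consider any MDP and any $\eta>0$. For every $K\ge\log(2NH)/(\eta\Delta)$, and in particular for every $K\ge\kappa(1)$,
\[
\Delta\,e^{-\eta\Delta(K+\kappa(1))}\;\le\;\|V^\star-V^{\pi_K}\|_\infty\;\le\;\Delta\,e^{-\eta\Delta(K-\kappa(1))}.
\]
\end{theorem}

In \eqref{eq:old}, the exponent approaches $\eta\Delta$ only as the threshold tends to infinity. Theorem \ref{thm:upper} has no such trade-off. For $\mu=1$, it also replaces the factor $N^H$ hidden in the threshold of \eqref{eq:old} by $2NH$.

The proof does not use the $\mathcal O(1/K)$ bound, whose sum over iterations diverges. It bounds the cumulative error directly, from above and from below. Both bounds contain the term $H\log N$, and this term cancels in \eqref{eq:closed}.

\begin{lemma}\label{lem:potential}
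Let $z_K=\mhi+Ne^{-\eta\Delta K}$. For all $K\ge0$ and all $s$,
\[
R_K(s)\le F_K(s)+\eta H,\qquad
H\log\frac N{z_K}\le F_K(s)\le H\log\frac N{\mlo}+\eta\gamma H^2 .
\]
\end{lemma}
\begin{proof}
Lemma \ref{lem:step} gives $F_K\ge\eta\sum_{k=1}^K\delta_k\ge R_K-\eta H$.

For the upper bound on $F_K(s)$, keep only the optimal actions in its definition. There are at least $\mlo$ of them, and each has $L_K(s,a)\le\gamma\max R_K$. Therefore
\[
\max F_K\le\log(N/\mlo)+\gamma\max R_K\le\log(N/\mlo)+\gamma\eta H+\gamma\max F_K .
\]
For the lower bound, use $L_K(s,a)\ge\eta Kg(s,a)+\gamma\min R_K$ and $\sum_ae^{-\eta Kg(s,a)}\le z_K$. Since $R_K\ge F_K$,
\[
\min F_K\ge\log(N/z_K)+\gamma\min R_K\ge\log(N/z_K)+\gamma\min F_K .
\]
Rearranging the two displays completes the proof.
\end{proof}

In continuous time one has $R=F$, and the definition of $F$ becomes an entropy-regularized Bellman equation. This is the central path property of \cite{muller}. Lemma \ref{lem:potential} serves as its substitute for steps of arbitrary size.

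\begin{proof}[Proof of Theorem \ref{thm:upper}]
The condition on $K$ gives $z_K\le\mhi(1+\frac1{2H})$, and $(1+\frac1{2H})^H\le\sqrt e<2$. By \eqref{eq:closed}, Lemma \ref{lem:potential} and $R_K\ge F_K$,
\begin{align*}
\pi_K(a|s)\,e^{\eta Kg(s,a)}
&\le\frac1N\Big(\frac N\mlo\Big)^H\Big(\frac{z_K}N\Big)^{\gamma H}e^{\eta\gamma H^2}
=\frac1\mlo\Big(\frac{z_K}\mlo\Big)^{\gamma H}e^{\eta\gamma H^2}
\le2\mu^{\gamma H}e^{\eta\gamma H^2}.
\end{align*}
Since $\eta\Delta K\ge\log4>1$, the function $x\mapsto xe^{-\eta Kx}$ decreases on $[\Delta,\infty)$. Hence \eqref{eq:pdl} gives
\[
\|\delta_K\|_\infty\le HN\cdot2\mu^{\gamma H}e^{\eta\gamma H^2}\cdot\Delta e^{-\eta\Delta K}=\Delta e^{-\eta\Delta(K-\kappa(1))}.
\]
For the lower bound, choose $(s,a)$ with $g(s,a)=\Delta$. Lemma \ref{lem:potential} gives $R_K\le H\log(N/\mlo)+\eta H^2$, so
\[
\pi_K(a|s)\,e^{\eta\Delta K}\ge\frac1N\Big(\frac N{z_K}\Big)^H\Big(\frac\mlo N\Big)^{\gamma H}e^{-\eta\gamma H^2}
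\ge\frac{\mu^{-\gamma H}}{2\mhi}e^{-\eta\gamma H^2}\ge e^{-\eta\Delta\kappa(1)}.
\]
The left inequality of \eqref{eq:pdl} finishes the proof.
\end{proof}

The next theorem shows that the error can stay of order $\Delta$ for essentially the whole burn-in time.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item Let $\gamma\in(0,1)$, $N\ge3$, $\mu\in\{1,\dots,N\}$ and $0<\Delta\le1/100$. There is a deterministic three-state MDP with these parameters such that, for all $\eta>0$ and $K\ge0$,
\[
\|V^\star-V^{\pi_K}\|_\infty\ge\frac\Delta{12}\min\big\{1,\;e^{-\eta\Delta(K-\kappa(1/50))}\big\}.
\]
\item Let $\eta>0$, $N\ge2$, $\Delta\in(0,1)$, $\theta\in(0,1-\Delta)$ and $\xi\in(0,1)$. For every $\gamma$ sufficiently close to $1$, there is an MDP with $N$ actions, gap $\Delta$ and a unique optimal policy such that, for all $K\ge0$,
\[
\|V^\star-V^{\pi_K}\|_\infty\ge\xi\Delta\min\big\{1,\;e^{-\eta\Delta(K-\kappa(\theta))}\big\}.
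\]
\end{enumerate}
\end{theorem}

Part 1 matches both $1/\eta$ terms of Theorem \ref{thm:upper} with coefficient exactly one. Part 2 shows that $\kappa(1)$ cannot be replaced by $\kappa(\theta)$ for any universal $\theta<1$.

The proof is in Appendix \ref{app:lower}. In part 1, the optimal action is a self-loop, and it competes with exits that are worse by only $\Delta$. The uniform initial policy also plays some very bad actions, which adds order $H$ to $\sum_k\delta_k$. The self-loop is charged for all past errors at its own state, and this feedback multiplies the charge by $\gamma H$. It is then recovered at the rate of $\Delta$ per iteration. By comparison, PI solves the same MDP in two iterations.

\subsubsection{Iteration complexity with constant step size}\label{sec:consequences}
For a class of MDPs, let $K_\epsilon$ be the least $K$ such that $\|\delta_K\|_\infty\le\epsilon$ on every member of the class.

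\begin{corollary}\label{cor:complexity}
Fix $\eta>0$ and let $B=\gamma H^2+H\log N/\eta$.
\begin{enumerate}
\item For the class with given parameters $\gamma,N,\mu,\Delta$ as in Theorem \ref{thm:lower}(1), and $0<\epsilon<\Delta/12$,
\[
\kappa(1/50)+\frac{\log(\Delta/(12\epsilon))}{\eta\Delta}\le K_\epsilon\le\Big\lceil\kappa(1)+\frac{\log(\Delta/\epsilon)}{\eta\Delta}\Big\rceil .
\]
\item For the class of all MDPs with given $\gamma$ and $N\ge3$, and $0<\epsilon\le1/1300$, we have $B/(650\epsilon)\le K_\epsilon\le\lceil B/\epsilon\rceil$.
\item For each $N\ge2$, we have $\lim_{\gamma\to1}(1-\gamma)^2\sup K\|\delta_K\|_\infty=1$. The supremum is over all $K$ and all MDPs with $N$ actions and discount factor $\gamma$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part 1 restates Theorems \ref{thm:upper} and \ref{thm:lower}(1). Lemmas \ref{lem:step} and \ref{lem:potential} give $K\|\delta_K\|_\infty\le B$, which is the bound of \cite{agarwal} up to a factor $\gamma$ in one term. This proves the upper bounds in parts 2 and 3. For the lower bound in part 2, apply Theorem \ref{thm:lower}(1) with $\mu=N$ and $\Delta=13\epsilon$, and note that $\Delta\kappa(1/50)\ge B/50$. For part 3, Theorem \ref{thm:lower}(2) at $K=\lfloor\kappa(\theta)\rfloor$ shows that the lower limit is at least $\xi\theta$. Taking $\Delta$ small lets $\xi\theta$ approach $1$.
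\end{proof}

Theorem \ref{thm:lower} also explains the form of \eqref{eq:old}. The update in \cite{agarwal} has $\eta/(1-\gamma)$ in the exponent, and \cite{source} quotes its bound for the update \eqref{eq:npg} without rescaling. The resulting threshold is too small in general. Take $N=\mu=3$, $\Delta=1/100$, $\lambda=2$, $\eta=H^{-2}$ and $K=\lfloor\gamma H\log3/(\eta\Delta)\rfloor$. With $\log N$ in place of $H\log N$, the right side of \eqref{eq:old} would be $\mathcal O(H^23^{-H/2})$, whereas the error in Theorem \ref{thm:lower}(1) is at least $1/1200$. For $\mu=1$, on the other hand, Theorem \ref{thm:upper} justifies the smaller threshold up to an additive $\log(2H)/(\eta\Delta)$.

\subsection{Scheduled step size Natural Policy Gradient}
By Corollary \ref{cor:complexity}, improving on the worst-case rate $1/K$ requires varying the step size. Call a schedule \emph{log-concave} if $\eta_{k+1}/\eta_k$ is nonincreasing in $k$. Examples are constant steps, $\eta_k=\eta_0(k+1)^p$ with $p\ge0$, and $\eta_k=\eta_0q^k$.

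\begin{theorem}\label{thm:schedule}
Let $(\eta_k)$ be log-concave, and put $C=\gamma H+\log N/\eta_0$ and $\Gamma_K=\sum_{k<K}\eta_k\gamma^k$. For every MDP and every $K\ge1$,
\begin{equation}\label{eq:average}
\|V^\star-V^{\pi_K}\|_\infty\le C\,\frac{\sum_{k<K}\eta_k\gamma^k}{\sum_{k<K}\eta_k}.
\end{equation}
If $\Delta T_K\ge1$, then also $\|V^\star-V^{\pi_K}\|_\infty\le H\Delta\exp(C\Gamma_K-\Delta T_K)$.
\end{theorem}

For $\eta_k=\eta_0q^k$ with any $q>1/\gamma$, the right side of \eqref{eq:average} is at most $C\frac{q-1}{q\gamma-1}\gamma^K$. For example, $\eta_k=\gamma^{-2k}\log N$ gives $\|\delta_K\|_\infty\le2H\gamma^{K-1}$, which is the rate of PI. For every $q>1$ we have $\Gamma_K/T_K\to0$, so the second bound gives $\|\delta_K\|_\infty\le e^{-(1-o(1))\Delta T_K}$. This decay is doubly exponential, and it does not need the Lipschitz condition of \cite[Theorem 3.3]{source}.

\begin{proof}[Proof of Theorem \ref{thm:schedule}]
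We show by induction that $F_K\le C\Gamma_K$. Keeping one optimal action in the definition of $F_K$ gives
\begin{equation}\label{eq:oneaction}
F_K\le\log N+\gamma\max R_K .
\end{equation}
Since $R_1\le\eta_0H$, this proves the case $K=1$. Let $K\ge2$ and $q_k=\eta_k/\eta_{k-1}$. Lemma \ref{lem:step} and summation by parts give
\[
R_K-\eta_0\delta_0\le\sum_{k=1}^{K-1}q_k(F_k-F_{k-1})=q_{K-1}F_{K-1}+\sum_{k=1}^{K-2}(q_k-q_{k+1})F_k .
\]
By log-concavity all coefficients on the right are nonnegative, so we may replace each $F_k$ by $C\Gamma_k$. Undoing the summation by parts, we obtain
\[
R_K\le\eta_0H+C\sum_{k=1}^{K-1}q_k(\Gamma_k-\Gamma_{k-1})=\eta_0H+C\sum_{k=1}^{K-1}\eta_k\gamma^{k-1}.
\]
Substituting this into \eqref{eq:oneaction} gives $F_K\le C\Gamma_K$.

Now \eqref{eq:average} follows from $T_K\delta_K\le F_K$. Moreover, \eqref{eq:closed} gives $\pi_K(a|s)\le N^{-1}e^{C\Gamma_K-T_Kg(s,a)}$. If $\Delta T_K\ge1$, then $xe^{-T_Kx}$ decreases on $[\Delta,\infty)$, and \eqref{eq:pdl} gives the second bound.
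\end{proof}

When all steps are scaled up, $C$ tends to $\gamma H$. In this limit, \eqref{eq:average} is the exact worst-case error for every $\gamma$, every $K$ and every log-concave schedule.

\begin{proposition}\label{prop:exact}
Let $\gamma\in(0,1)$, $K\ge1$, $w_0,\dots,w_{K-1}>0$ and $\epsilon>0$. There is an MDP on which NPG with $\eta_k=tw_k$ satisfies
\[
\liminf_{t\to\infty}\|V^\star-V^{\pi_K}\|_\infty\ge\gamma H\,\frac{\sum_{k<K}w_k\gamma^k}{\sum_{k<K}w_k}-\epsilon .
\]
\end{proposition}
The proof, in Appendix \ref{app:exact}, makes NPG imitate Value Iteration on part of the state space. The numbers of states and actions depend on the data of the proposition.

\section{Conclusion and Future work}\label{sec:conclusion}
We determined the worst-case burn-in time of constant step size NPG up to universal constants. It has a term $\gamma H^2/\Delta$ that no step size removes, a term caused by ties between optimal actions, and a logarithmic term.

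Some questions remain. Our lower bound that is uniform in $\eta$ and $\gamma$ assumes $N\ge3$ and $\Delta\le1/100$. We do not know the best coefficient $\theta$ when $\eta H$ stays bounded. We also do not know whether \eqref{eq:average} is tight for growing schedules when the number of actions is fixed. Finally, all our results assume exact $Q$-functions, and it would be useful to know whether the cancellation in Theorem \ref{thm:upper} survives estimation errors.

\appendix
\section{Details of the proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{Absorbing states and exits}
Both constructions contain two absorbing states $\top$ and $\bot$. At $\top$, exactly $\mu$ actions pay $1$ and the others pay $1-\Delta$. At $\bot$, exactly $\mu$ actions pay $\Delta$ and the others pay $0$. Thus $V^\star(\top)=H$ and $V^\star(\bot)=H\Delta$. By \eqref{eq:loss} and \eqref{eq:closed}, both states have error $H\Delta f(k)$ at iteration $k$, where
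\[
f(t)=\frac{(N-\mu)e^{-\eta\Delta t}}{\mu+(N-\mu)e^{-\eta\Delta t}},\qquad
\sum_{k\ge0}f(k)\le1+\int_0^\infty f(t)\,dt=1+\frac{\log(N/\mu)}{\eta\Delta}.
\]

Let $D=(1-\Delta)H$. An \emph{exit of cost} $c\in[0,D]$ is an action that pays $(1-\Delta)(1-c/D)$, and then moves to $\bot$ with probability $c/D$ and to $\top$ otherwise. Its optimal $Q$-value is
\[
(1-\gamma)(D-c)+\gamma(H-c)=H-\Delta-c .
\]
Every nonabsorbing state below has one action $a_\star$ that pays $1$ and leads to a nonabsorbing state, and its other actions are exits. Such a state has $V^\star=H$, and $a_\star$ is its only optimal action. Both MDPs contain an exit of cost $0$, so they have gap $\Delta$ and multiplicity ratio $\mu$.

An exit of cost $c$ has loss $c+e_k$, where $e_k=\Delta+\gamma H\Delta f(k)$. The bound on $\sum_kf(k)$ gives
\begin{equation}\label{eq:exit}
\Delta\le e_k\le H\Delta,\qquad \eta\sum_{k\ge0}(e_k-\Delta)\le W:=\gamma H\big(\eta\Delta+\log(N/\mu)\big).
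\end{equation}

\subsection{Proof of part 1}
Add one state $x$, at which $a_\star$ is a self-loop. The other actions at $x$ are $m=\lceil(N-1)/2\rceil$ exits of cost $0$ and $n=\lfloor(N-1)/2\rfloor$ exits of cost $D$. All transitions are deterministic. Since $N\ge3$, we have $n\le m\le2n$ and $m\ge N/3$. We omit the argument $x$, and write $b_k=1-\pi_k(a_\star)$ and $G_K=R_K-F_K$. Put $h=\eta D$ and $K_0=\lceil2/h\rceil$.

\medskip\noindent\emph{Step 1: the first iterations.}
Let $k<K_0$, so that $kh<2$. Comparing $a_\star$ with an exit of cost $0$ in \eqref{eq:closed} gives
\[
\frac{1-b_k}{b_k}\le\exp\Big(\eta\sum_{j<k}e_j\Big)\le e^{\eta kH\Delta}\le e^{2\Delta/(1-\Delta)}<2 .
\]
Hence $b_k\ge1/3$ for all $k<K_0$.

\medskip\noindent\emph{Step 2: a lower bound on $G_K$.}
Let $\tilde\pi_k$ be $\pi_k$ conditioned on taking an exit. Put $Z(u)=m+ne^{-u}$ and $p(u)=ne^{-u}/Z(u)=-(\log Z)'(u)$. Under $\tilde\pi_k$, each exit of cost $0$ has probability $1/Z(kh)$, and each exit of cost $D$ has probability $e^{-kh}/Z(kh)$. On $[0,\infty)$ we have $p\le1/2$, so $p''=p(1-p)(1-2p)\ge0$. By convexity,
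\[
\KL(\tilde\pi_k\|\tilde\pi_{k+1})=hp(kh)-\int_{kh}^{(k+1)h}p(u)\,du\ge\frac h2\big[p(kh)-p((k+1)h)\big].
\]
Lemma \ref{lem:step} gives $G_K=\sum_{k<K}\KL(\pi_k\|\pi_{k+1})$. By the chain rule for relative entropy, the $k$th term is at least $b_k\KL(\tilde\pi_k\|\tilde\pi_{k+1})$. For $K\ge K_0$, Step 1 therefore yields
\[
G_K\ge\frac h6\big[p(0)-p(2)\big]\ge\frac h6\Big[\frac13-\frac1{1+e^2}\Big]\ge\frac h{30}.
\]
Since $\Delta\le1/100$ and $H\ge1$, it follows that
\begin{equation}\label{eq:G}
G_K-\eta\Delta\ge\eta H\Big(\frac{0.99}{30}-0.01\Big)\ge\frac{\eta H}{50}\qquad(K\ge K_0).
\end{equation}

\medskip\noindent\emph{Step 3: feedback through the self-loop.}
We have $L_K(a_\star)=\gamma R_K=\gamma(F_K+G_K)$. By \eqref{eq:closed} and \eqref{eq:exit},
\[
(1-b_K)^H=N^{-H}e^{F_K-\gamma HG_K},\qquad b_K\ge\frac mN\,e^{F_K-\eta\Delta K-W}.
\]
Taking the ratio eliminates $F_K$. For $K\ge K_0$, using \eqref{eq:G} and \eqref{eq:kappa}, we get
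\begin{equation}\label{eq:ratio}
\frac{Hb_K}{(1-b_K)^H}\ge Hm\,\mu^{\gamma H}e^{\gamma H(G_K-\eta\Delta)-\eta\Delta K}\ge\frac16\,e^{-\eta\Delta(K-\kappa(1/50))}.
\end{equation}

\medskip\noindent\emph{Step 4: the error.}
By \eqref{eq:loss}, $\delta_K\ge\gamma(1-b_K)\delta_K+b_K\Delta$, and hence
\[
\delta_K\ge\Delta\,\frac{Hb_K}{1+Hb_K}.
\]
If $Hb_K\ge1/3$, then $\delta_K\ge\Delta/4$. Otherwise $K\ge K_0$ by Step 1, and $(1-b_K)^H\ge1-Hb_K\ge2/3$. In that case \eqref{eq:ratio} gives
\[
\delta_K\ge\frac34\Delta Hb_K\ge\frac\Delta{12}\,e^{-\eta\Delta(K-\kappa(1/50))}.
\]
This proves part 1. \qed

\subsection{Proof of part 2}
We replace the self-loop by a cycle along which improvement travels at most one state per iteration. A delay of this kind, along a chain, underlies the lower bound of \cite{johnson}. Here it is combined with the feedback used in part 1.

Take $\mu=1$ and fix $\theta'\in(\theta,1-\Delta)$. Asymptotic notation refers to $H\to\infty$ with all other parameters fixed. In particular $W=\mathcal O(H)$. Set
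\[
n=\lfloor\sqrt H\rfloor,\qquad j=\lceil\log_2H\rceil,\qquad J=n-j+1,\qquad w=2+\frac{\log H}\eta,\qquad c_i=D-iw\quad(0\le i\le n).
\]
Then $J=(1-o(1))n$ and $c_n=(1-o(1))D$, so both are positive for large $H$. Add states $x_0,\dots,x_n$. At $x_i$ with $i\ge1$, the action $a_\star$ leads to $x_{i-1}$, and the other actions are exits of cost $c_i$. At $x_0$, the action $a_\star$ leads to $x_n$, and the other actions are exits of cost $0$.

\medskip\noindent\emph{Step 1: the error at $x_n$ stays large for $J$ iterations.}
For $0\le i\le n$, let $d_k(i)=c_i+e_k-\delta_k(x_i)$. For $1\le i\le n$, let $u_k(i)=c_i+e_k-\gamma\delta_k(x_{i-1})$, which is the loss of an exit at $x_i$ minus the loss of $a_\star$. Both quantities are at most $D+H\Delta=H$. For $1\le i\le n$, equations \eqref{eq:loss} and \eqref{eq:closed} and the bound $(1-\gamma)\delta_k\le1$ give
\[
d_k(i)=\pi_k(a_\star|x_i)\,u_k(i),\qquad
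\pi_k(a_\star|x_i)\le\exp\Big(\eta\sum_{t<k}u_t(i)\Big),\qquad
u_k(i)\le d_k(i-1)+1-w .
\]
We claim that $d_k(i)\le1$ whenever $j+k\le i\le n$, and argue by induction on $k$. For $k=0$ we have $d_0(i)\le d_0(i-1)/N$, so $d_0(i)\le2^{-i}H\le1$ for $i\ge j$. Now let $k\ge1$ and $i\ge j+k$. For each $t<k$, the induction hypothesis gives $d_t(i-1)\le1$, so $u_t(i)\le2-w=-\log H/\eta$. Hence $\pi_k(a_\star|x_i)\le1/H$ and $d_k(i)\le1$, which proves the claim. Taking $i=n$,
\begin{equation}\label{eq:early}
\delta_k(x_n)\ge c_n-1\qquad(k<J).
\end{equation}

\medskip\noindent\emph{Step 2: later errors travel around the cycle.}
At least half of the actions at $x_0$ are exits of cost $0$, so \eqref{eq:exit} gives
\begin{equation}\label{eq:F0}
F_K(x_0)\le\log2+\eta\Delta K+W .
\end{equation}
By Lemma \ref{lem:potential}, $R_J(x_0)\le F_J(x_0)+\eta H=\mathcal O(H)$. For $k\ge J$ and large $H$, monotonicity then gives
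\[
\delta_k(x_0)\le\frac{R_J(x_0)}{\eta J}=\mathcal O(\sqrt H)\le c_n .
\]
By \eqref{eq:loss}, $\delta_k(x_i)\ge\min\{c_n,\gamma\delta_k(x_{i-1})\}$ for $i\ge1$. Therefore
\begin{equation}\label{eq:late}
\delta_k(x_n)\ge\gamma^n\delta_k(x_0)\qquad(k\ge J).
\end{equation}

\medskip\noindent\emph{Step 3: the error at $x_0$.}
For $K\ge J$, the bounds \eqref{eq:early} and \eqref{eq:late} and the inequality $R_K\ge F_K$ give
\begin{align*}
L_K(x_0,a_\star)=\gamma R_K(x_n)&\ge\gamma\eta J(c_n-1)+\gamma^{n+1}\big(R_K(x_0)-R_J(x_0)\big)\\
&\ge(1-o(1))\,\eta nD+\gamma^{n+1}F_K(x_0).
\end{align*}
Take $K=K_1:=\lfloor\theta'H^2/\Delta\rfloor$. By \eqref{eq:closed}, \eqref{eq:F0} and $1-\gamma^{n+1}\le(n+1)/H$,
\[
\log\pi_{K_1}(a_\star|x_0)\le\frac{n+1}HF_{K_1}(x_0)-(1-o(1))\eta nD\le\eta nH\big(\theta'-(1-\Delta)+o(1)\big)\longrightarrow-\infty .
\]
Let $b_K=1-\pi_K(a_\star|x_0)$, so that $\delta_K(x_0)\ge\Delta b_K$. For large $H$ we have $b_{K_1}\ge\xi$. By monotonicity, $\delta_K(x_0)\ge\xi\Delta$ for all $K\le K_1$.

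For $K>K_1$, put $y=e^{-\eta\Delta(K-K_1)-W}\le1$. The loss of $a_\star$ is nonnegative, so \eqref{eq:exit} gives
\[
\frac{b_K}{1-b_K}\ge y\,\frac{b_{K_1}}{1-b_{K_1}},\qquad\text{and hence}\qquad b_K\ge y\,b_{K_1}\ge\xi y .
\]
Finally, $\theta'>\theta$ implies $K_1-W/(\eta\Delta)\ge\kappa(\theta)$ for large $H$. Thus $y\ge e^{-\eta\Delta(K-\kappa(\theta))}$, which proves part 2. \qed

\section{Details of the proof of Proposition \ref{prop:exact}}\label{app:exact}
Write $\Omega_k=\sum_{l<k}w_l$. For a small $\alpha>0$, define $r_i=1-\alpha i$ for $0\le i\le K$, and let $v_0=0$ and $v_{i+1}=r_i+\gamma v_i$. As $\alpha\to0$, we have $v_i\to H(1-\gamma^i)$ and $v_{i+1}-v_i\to\gamma^i$.

Take states $x_0,\dots,x_K$, where $x_0$ is absorbing with reward $0$. An action of \emph{type $i$} pays $r_i$ and moves to $x_i$. A \emph{null} action pays $0$ and moves to $x_0$. For $1\le j\le K$, the state $x_j$ has one action of each type $0,\dots,j-1$. The state $x_K$ also has one action of type $K$. All remaining actions are null. Choose $N>(K+1)H/\alpha$, so that $0\le V^{\pi_0}(x_j)<\alpha$ for every $j$.

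\medskip\noindent\emph{Step 1: NPG imitates Value Iteration.}
We claim that, for $1\le k,j\le K$, the distribution $\pi_k(\cdot|x_j)$ concentrates on type $\min(k,j)-1$ as $t\to\infty$. Values are continuous in the policy, so the claim for a given $k$ implies $V^{\pi_k}(x_j)\to v_{\min(k,j)}$ for $0\le j\le K$.

Assume the claim for the iterations $1,\dots,k-1$. The probability of an action under $\pi_k$ is proportional to $e^{tS}$, where $S=\sum_{l<k}w_lQ^{\pi_l}$ is its score. Null actions have score $0$. The score of type $i$ tends to
\[
S_k(i)=r_i\Omega_k+\gamma w_0V^{\pi_0}(x_i)+\gamma\sum_{l=1}^{k-1}w_lv_{\min(l,i)} .
\]
Thus $S_k(0)=\Omega_k>0$, and for $0\le i<K$,
\[
S_k(i+1)-S_k(i)=-\alpha\Omega_k+\gamma w_0\big(V^{\pi_0}(x_{i+1})-V^{\pi_0}(x_i)\big)+\gamma(v_{i+1}-v_i)\sum_{l=i+1}^{k-1}w_l .
\]
If $i\ge k-1$, the last sum is empty and the difference is negative. If $i\le k-2$ and $\alpha$ is small, the difference is at least $\gamma w_{k-1}(v_{i+1}-v_i)-2\alpha\Omega_K>0$. So type $\min(k,j)-1$ is the unique maximizer of the limiting score at $x_j$, which proves the claim.

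\medskip\noindent\emph{Step 2: a state that averages the errors.}
Put
\[
v=1+\frac\gamma{\Omega_K}\sum_{k<K}w_kv_k+\alpha .
\]
For small $\alpha$ we have $0\le v\le H(1-\gamma^K)+\alpha\le H$. Add an absorbing state with reward $1$, and a state $y$. One action at $y$ pays $1$ and moves to $x_K$. Each other action pays $v/H$, and moves to the new absorbing state with probability $v/H$ and to $x_0$ otherwise. These other actions have $Q$-value $v$ under every policy.

By Step 1 and $V^{\pi_0}(x_K)<\alpha$, the limiting score of the first action at iteration $K$ is strictly less than $\Omega_Kv$. Hence $V^{\pi_K}(y)\to v$. On the other hand, moving to $x_K$ and then playing type $K$ forever shows that $V^\star(y)\ge1+\gamma r_KH$. Therefore
\[
\lim_{t\to\infty}\delta_K(y)\ge\frac\gamma{\Omega_K}\sum_{k<K}w_k\,(r_KH-v_k)-\alpha .
\]
As $\alpha\to0$, the right side tends to $\gamma H\sum_{k<K}w_k\gamma^k/\Omega_K$. A sufficiently small $\alpha$ proves the proposition. \qed

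\end{document}
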